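\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\Tsup}{T_{\mathrm{sup}}}
\newcommand{\Tlow}{\underline{T}}
\newcommand{\Tup}{\overline{T}}
\newcommand{\tav}{\tau_{\mathrm{av}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
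\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Regular initial data and the smallest minimal null control time of one-dimensional first-order linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-dimensional first-order linear strictly hyperbolic systems with $L^2$ controls at one end of the interval. Hu and Olive proved that, for $L^2$ initial data, no bounded internal coupling can bring the minimal null control time below that of the uncoupled system. We show that their bound extends to data with $s\leq 1/2$ derivatives and, in general, no further. We prove a new explicit lower bound, valid for every bounded coupling and even for smooth compactly supported data. For an open dense set of boundary coupling matrices, this bound is a sum of travel times divided by the number of controls, and one arbitrarily small internal coupling attains it for all compatible $H^s$ data with $s>1/2$. For an arbitrary boundary coupling matrix, it is attained for $s>3/2$, with regularity measured in the scale of the operator of the system. The largest value of the minimal null control time does not depend on $s$. The proof combines a converse to the backstepping method, a dimension count at high frequencies and an oscillating convolution kernel.
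\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40, 93B05

\section{Introduction and main result}

\subsection{Problem description}

This article deals with the time needed to steer regular initial data to zero in the system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x),
\end{dcases}
\end{equation}
where $t>0$ and $x\in(0,1)$. The setting is that of \cite{HO22}. The state $y=(y_-,y_+)$ takes values in $\R^m\times\R^p=\R^n$, with $m,p\geq1$. The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous and
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_n\quad\text{on }[0,1].
\end{equation}
The internal and boundary coupling matrices are $M\in L^\infty(0,1)^{n\times n}$ and $Q\in\R^{p\times m}$. We write
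$$\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|},\qquad T_i=\phi_i(1),$$
so that the travel times satisfy $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_n$.

For $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^m$, there is a unique solution along the characteristics in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$, see \cite[Section 2]{HO22}. We call $y^0$ \emph{null controllable in time $T$} if $y(T,\cdot)=0$ for some $u\in L^2(0,T)^m$. However regular $y^0$ is, the control is only required to be in $L^2$.

To measure the regularity of the data, let $\cA y=-\Lambda y'+My$ and
$$X^0=L^2(0,1)^n,\qquad X^1=\{y\in H^1(0,1)^n \mid y_+(0)=Qy_-(0)\}.$$
For $0<s<1$, let $X^s$ be the interpolation space $[X^0,X^1]_s$. Then set
$$X^{s+1}=\{y\in X^1\mid \cA y\in X^s\}\quad(s>0),\qquad X^\infty=\bigcap_{s\geq0}X^s.$$
For $s\leq1$ these spaces do not depend on $M$. By standard interpolation results \cite[Chapter 1]{LM72}, applied to $(y_-,y_+-Qy_-)$, we have $X^s=H^s(0,1)^n$ for $s<1/2$ and
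\begin{equation}\label{Xs}
X^s=\{y\in H^s(0,1)^n\mid y_+(0)=Qy_-(0)\},\qquad 1/2<s\leq1.
\end{equation}
The space $X^{1/2}$ contains all $H^{1/2}$ functions with compact support in $(0,1)$.

\begin{definition}
For $s\in[0,\infty]$, let
$$\Tinf^s(\Lambda,M,Q)=\inf\{T>0\mid\text{every $y^0\in X^s$ is null controllable in time $T$}\}.$$
Its infimum and supremum over $M\in L^\infty(0,1)^{n\times n}$ are denoted by $\Tinf^s(\Lambda,Q)$ and $\Tsup^s(\Lambda,Q)$.
\end{definition}

These three quantities are non-increasing in $s$. The usual minimal null control time corresponds to $s=0$.

\subsection{Times associated with the canonical form}

By \cite[Proposition 1.5]{HO22}, there are invertible matrices $L$ (lower triangular) and $U$ (upper triangular) such that $Q^0=LQU$ has entries in $\{0,1\}$, with at most one $1$ in each row and each column. The matrix $Q^0$ depends only on $Q$ and is called its canonical form. Let $\rho=\rank Q$. We denote by $(r_1,c_1),\ldots,(r_\rho,c_\rho)$ the positions of the ones, and by $z_1<\cdots<z_{p-\rho}$ the indices of the zero rows of $Q^0$. For $1\leq j\leq m$, set
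$$
\sigma_j=\begin{dcases}T_{m+r_k}&\text{if }j=c_k,\\ 0&\text{if }j\notin\{c_1,\ldots,c_\rho\},\end{dcases}
\qquad \tau_j=T_j+\sigma_j,\qquad \tav=\frac{\tau_1+\cdots+\tau_m}{m}.
$$
When $M=0$ and $Q=Q^0$, a signal sent by the $j$-th control stays in the domain for the time $\tau_j$. Throughout, we agree that $T_{m+z_1}=0$ if $\rho=p$, and that $T_{2m+1}=0$ if $p\leq m$.

\subsection{Literature}

Russell \cite{Rus78} proved that the time $T_m+T_{m+1}$ is always sufficient, and Weck \cite{Wec82} found the minimal time for $M=0$. Coron and Nguyen \cite{CN19,CN21} improved Russell's time for a generic class of matrices $Q$ and arbitrary $M$. When $\rank Q=p$, Hu and Olive \cite{HO21a} showed that the minimal time is $\max_j\tau_j$, whatever $M$ is.

Our starting point is their result for arbitrary $Q$. In the notation above, \cite[Theorem 1.11]{HO22} reads
\begin{equation}\label{HO}
\begin{aligned}
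\Tinf^0(\Lambda,Q)&=\Tlow:=\max\{\tau_1,\ldots,\tau_m,\ T_{m+1}\},\\
\Tsup^0(\Lambda,Q)&=\Tup:=\max\{\Tlow,\ T_{m+z_1}+T_m\}.
\end{aligned}
\end{equation}
The value $\Tlow$ is attained for $M=0$. Thus an internal coupling never speeds up the control.

The position of the minimal time within $[\Tlow,\Tup]$ has been determined for $2\times2$ systems \cite{HO21b}, for classes of constant or sufficiently regular coefficients \cite{HOa,HOb}, and for a class of rank deficient matrices $Q$ \cite{HOX}. We refer to the survey \cite{HOc}. All these results concern $L^2$ data.

In problems with a reduced number of controls, it is well known that a zero-order coupling can transmit a control at the price of a loss of derivatives, see for instance \cite{ACO17,CLW}. We ask how much time this mechanism can save in \eqref{syst}. To our knowledge, this has not been determined before.

\subsection{Main result and comments}

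The answer involves the time
\begin{equation}\label{Tstar}
T_*=\max\left\{T_{2m+1},\quad \max_{0\leq\ell\leq p-\rho}\frac{\tau_1+\cdots+\tau_m+T_{m+z_1}+\cdots+T_{m+z_\ell}}{m+\ell}\right\},
\end{equation}
where the quotient for $\ell=0$ is $\tav$. Since $z_1\leq m+1$ whenever $z_1$ exists, we have
\begin{equation}\label{Tstar bounds}
\tav\leq T_*\leq\max\{\tav,\ T_{m+z_1}\}.
\end{equation}
In particular, $T_*=\tav$ under the condition
\begin{equation}\label{H}
T_{m+z_1}\leq\tav.
\end{equation}
This condition holds for every $\Lambda$ if the first $\min\{m,p\}$ rows of $Q$ are linearly independent, and hence on an open dense set of matrices $Q$. Indeed, in that case either $\rho=p$, or $z_1=m+1$ and $\tau_j>T_{2m}$ for all $j$.

\begin{theorem}\label{main}
Let $\Lambda$ be diagonal, Lipschitz continuous and satisfy \eqref{speeds}, and let $Q\in\R^{p\times m}$.
\begin{enumerate}[(i)]
\item\label{m1} For every $M\in L^\infty(0,1)^{n\times n}$ and $0<T<T_*$, each of the spaces $C_c^\infty(0,1)^n$ and $X^\infty$ contains a datum which is not null controllable in time $T$.

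\item\label{m2} We have
$$
\Tinf^s(\Lambda,Q)=\begin{dcases}
\Tlow&\text{if }0\leq s\leq1/2,\\
T_*&\text{if }1/2<s\leq3/2\text{ and \eqref{H} holds},\\
T_*&\text{if }3/2<s\leq\infty.
\end{dcases}
$$
In the last two cases, the infimum is attained by a matrix $M$ which does not depend on $s$ and can be taken arbitrarily small in $L^\infty$. If $1/2<s\leq3/2$ and \eqref{H} fails, then $T_*\leq\Tinf^s(\Lambda,Q)\leq T_{m+z_1}$.

\item\label{m3} We have $\Tsup^s(\Lambda,Q)=\Tup$ for every $s\in[0,\infty]$.
\end{enumerate}
\end{theorem}

For example, let $\rank Q=p$. For $L^2$ data, the minimal time is $\max_j\tau_j$ for all $M$. For compatible $H^s$ data with $s>1/2$, as well as for $C_c^\infty$ data, its smallest value is
$$\frac{T_1+\cdots+T_n}{m}.$$
The invariance with respect to $M$ found in \cite{HO21a} and \cite[Corollary 1.12]{HO22} therefore becomes exceptional.

\begin{corollary}\label{cor}
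Let $\Lambda,Q$ be as in Theorem \ref{main} and $s\in(1/2,\infty]$. The time $\Tinf^s(\Lambda,M,Q)$ is the same for all $M\in L^\infty(0,1)^{n\times n}$ if and only if $\tau_1=\cdots=\tau_m=\Tup$.
\end{corollary}

The condition \eqref{H} cannot be dropped from item \ref{m2}. This follows from the next result, which completes the case of a single control.

\begin{proposition}\label{one control}
Assume that $m=1$ and that \eqref{H} fails. Then $T_*<T_2$, and $\Tinf^s(\Lambda,Q)$ equals $T_2$ for $s<1$ and $T_*$ for $s\geq1$.
\end{proposition}

\begin{example}
The gain can be checked by hand in a simple case. Take
$$\Lambda=\diag(-1,-1/3,1),\qquad Q=\begin{pmatrix}1&0\end{pmatrix}.$$
Then $\tau_1=2$, $\tau_2=3$, $\Tlow=\Tup=3$ and $T_*=5/2$. Let $m_{21}=\eps\one_{(0,3/4)}$, with $\eps\neq0$, be the only nonzero entry of $M$, and let $y^0\in H^1_0(0,1)^3$. We have $y_1(t,x)=v(t+x)$, where $v=y_1^0$ on $(0,1)$ and $v(1+t)=u_1(t)$. Choose
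$$v(t)=\frac{2}{9\eps}(y_2^0)'\Big(\frac t3+\frac12\Big)\quad\text{for }1<t<\frac32,\qquad v(t)=0\quad\text{for }t>\frac32.$$
Then $y_1$ and $y_3$ vanish at time $5/2$. For $x\in(5/6,1)$, integration along the slow characteristic gives
$$y_2\Big(\frac52,x-\frac56\Big)=y_2^0(x)+\frac{3\eps}{2}\int_{3x-3/2}^{3/2}v(t)\,dt=y_2^0(1)=0.$$
The other slow characteristics that reach $t=5/2$ start from $x=1$, so $u_2$ can cancel their final values. The system is thus at rest at time $5/2$, although its slow wave needs the time $3$ to cross the interval.
\end{example}

\begin{remark}
The gain is always less than a factor $m+1$. Indeed, $T_*\geq\max_j\tau_j/m$, and either $T_{m+1}<\max_j\tau_j$, or $z_1=1$ and $T_*>T_{m+1}/(m+1)$. The factor is optimal: take $Q=0$ and let $T_{m+1}\to\infty$ with the other times fixed. The term $T_{2m+1}$ can be the largest one in \eqref{Tstar}, as it is for $m=1$, $Q=0$ and $(T_1,T_2,T_3)=(1,5,4)$.
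\end{remark}

\begin{remark}
Two questions are left open when $m\geq2$ and \eqref{H} fails. The first is the exact value of $\Tinf^s(\Lambda,Q)$ for $1/2<s\leq3/2$. The second is whether $T_*$ is attained for $C_c^\infty$ data, since these need not belong to $X^s$, $s>3/2$, when $M$ is rough.
\end{remark}

\subsection{Outline of the proof}

\begin{enumerate}[1)]
\item In Section \ref{sect equiv} we recall the reduction of \cite{HO22} to a normal form and check that it preserves the spaces $X^s$. Null controllability then becomes a system of convolution equations for the trace $y_-(\cdot,0)$.

\item In Section \ref{sect converse} we show that every normal form with small coefficients comes from a system \eqref{syst}. Examples can therefore be built in normal form.

\item Section \ref{sect lower} contains the lower bounds. The averages in \eqref{Tstar} come from a comparison between the numbers of unknowns and of equations in a band of high frequencies. The term $T_{2m+1}$ comes from a vanishing determinant.

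\item In Section \ref{sect constr} we build a coupling through which the controls that would finish early do the remaining work of the others.

\item The largest value is computed in Section \ref{sect sup}. Two lemmas of Fourier analysis are proved in the appendices.
\end{enumerate}

\section{Reduction to convolution equations}\label{sect equiv}

\subsection{Equivalent systems}

Following \cite{HO22}, we write $(\Lambda,M,Q,G)$ for the system \eqref{syst} with the additional term $G(x)y_-(t,0)$ on the right-hand side, where $G\in L^\infty(0,1)^{n\times m}$. A dash stands for an absent term. The spaces $X^s$ are defined as before, with $\cA y=-\Lambda y'+My+Gy_-(0)$.

Two systems are \emph{equivalent}, written $\sim$, if some isomorphism of the state spaces, applied at each time, maps the solutions of the first in $(0,T)$ onto those of the second, for every $T>0$. Here all initial data and controls are allowed. Such an isomorphism preserves null controllability in time $T$.

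The next statement collects results from \cite[Sections 3 and 4]{HO22}, together with the form of the transformations given there. Item \ref{k2} goes back to \cite{HDMVK16,HVDMK19}. Let $\cT=\{(x,\xi)\mid0<\xi<x<1\}$.

\begin{theorem}[\cite{HO22}]\label{known}
\leavevmode
\begin{enumerate}[(a)]
\item For every $M$, there is $M'$ with zero diagonal such that $(\Lambda,M,Q,-)\sim(\Lambda,M',Q,-)$. The transformation multiplies each $y_k$ by a positive Lipschitz function $e_k$.

\item\label{k2} If $M$ has zero diagonal, the equations
\begin{equation}\label{kernel}
\begin{dcases}
\Lambda(x)\partial_xK(x,\xi)+\partial_\xi\big(K(x,\xi)\Lambda(\xi)\big)+K(x,\xi)M(\xi)=0,\\
\Lambda(x)K(x,x)-K(x,x)\Lambda(x)=M(x)
\end{dcases}
\end{equation}
have a solution along the characteristics $K\in L^\infty(\cT)^{n\times n}$. For any such solution, the transformation $\tilde y(x)=y(x)-\int_0^xK(x,\xi)y(\xi)\,d\xi$ gives $(\Lambda,M,Q,-)\sim(\Lambda,-,Q,G)$, where
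\begin{equation}\label{G from K}
G(x)=-K(x,0)\Lambda(0)\begin{pmatrix}\mathrm{Id}\\Q\end{pmatrix}.
\end{equation}

\item\label{k3} Let $L$ be lower triangular and $U$ upper triangular, both invertible. There is a bounded linear operator $\Theta$ on $L^\infty(0,1)^{n\times m}$ such that $(\Lambda,-,Q,G)\sim(\Lambda,-,LQU,\Theta(G))$ for every $G$. The transformation has the form $\tilde y_i=\sum_k\kappa_{ik}\,y_k\circ\phi_k^{-1}\circ\phi_i$, with constants $\kappa_{ik}$ that vanish unless $T_k\geq T_i$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{invariance}
An isomorphism that realizes an equivalence maps the space $X^s$ of the first system onto that of the second, for every $s\in[0,\infty]$.
\end{lemma}

\begin{proof}
The graph norm of $\cA$ on $X^1$ is equivalent to the $H^1$ norm, so $\cA$ is closed. Integrating the equation in time shows that every solution $y$ satisfies
\begin{equation}\label{integrated}
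\int_0^hy(t)\,dt\in X^1,\qquad \cA\int_0^hy(t)\,dt=y(h)-y(0).
\end{equation}
We claim that $y^0\in X^1$ and $\cA y^0=f$ if and only if some solution starting from $y^0$ has the derivative $f$ at $t=0$, in $L^2$. If such a solution exists, we divide \eqref{integrated} by $h$, let $h\to0$ and use that $\cA$ is closed. Conversely, let $\tilde y$ be a solution starting from $\cA y^0$, and set $y(t)=y^0+\int_0^t\tilde y$. By \eqref{integrated}, $y(t)\in X^1$ and $\cA y=\tilde y=\partial_ty$. Hence $y$ is a solution, with control $y_-(\cdot,1)$, and the claim follows.

The isomorphism therefore maps $X^1$ onto $X^1$ and intertwines the two operators $\cA$. We conclude by interpolation for $s<1$ and by induction for $s>1$.
\end{proof}

\subsection{The normal form}

We apply the three transformations of Theorem \ref{known} and then use the variable $\theta=\phi_i(x)$ in the $i$-th equation. The system \eqref{syst} becomes
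\begin{equation}\label{normal}
\begin{dcases}
\partial_tw_j-\partial_\theta w_j=g_j(\theta)v(t),&1\leq j\leq m,\\
\partial_tw_{m+i}+\partial_\theta w_{m+i}=g_{m+i}(\theta)v(t),&1\leq i\leq p,\\
v(t)=w_-(t,0),\quad w_+(t,0)=Q^0v(t).
\end{dcases}
\end{equation}
The coefficients are row vectors $g_i\in L^\infty(0,T_i)^{1\times m}$, the controls are the values $w_j(t,T_j)$, and the state space is $\cH=\prod_{i=1}^nL^2(0,T_i)$. If $M=0$, we can take $g=0$.

The resulting isomorphism $\cL:L^2(0,1)^n\to\cH$ is the sum of a compact operator and of the isomorphism
\begin{equation}\label{L0}
(\cL_0y)_i=\sum_k\kappa_{ik}\,(e_ky_k)\circ\phi_k^{-1}.
\end{equation}
The changes of variable preserve $L^2$ and $H^1$. By Lemma \ref{invariance}, $\cL$ thus maps $X^s$ onto the corresponding space for \eqref{normal}, which we also denote by $X^s$. The description \eqref{Xs} still holds, with $Q^0$ and the intervals $(0,T_i)$. Moreover,
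\begin{equation}\label{test}
\prod_{i=1}^nC_c^\infty(0,T_i)\subset X^\infty\quad\text{for the system \eqref{normal}},
\end{equation}
because the coupling term vanishes on such functions.

\subsection{Equations for the trace}

We now take $v$ as the unknown, in the spirit of \cite{LR03}. Equations of this type are used in \cite{CN19,HO22,HOb}.

\begin{lemma}\label{trace}
A datum $w^0\in\cH$ is null controllable in time $T$ for \eqref{normal} if and only if there is $v\in L^2(\R)^m$, vanishing outside $(0,T)$, such that
\begin{align}
v_j(t)-\int_0^tg_j(t-t')v(t')\,dt'&=w^0_j(t),&&t\in I_j,\label{eq a}\\
(Q^0v)_i(t)+\int_t^Tg_{m+i}(t'-t)v(t')\,dt'&=-\one_{t<0}\,w^0_{m+i}(-t),&&t\in I_{m+i},\label{eq b}
\end{align}
for $1\leq j\leq m$ and $1\leq i\leq p$, where $I_j=(0,T_j)$ and $I_{m+i}=(T-T_{m+i},T)$.
\end{lemma}

\begin{proof}
If $w(T)=0$, extend $w$ by zero for $t>T$; it remains a solution. Integration along $t'\mapsto(t',t-t')$ gives \eqref{eq a}. Integration along $t'\mapsto(t',t'-t)$ shows that \eqref{eq b} is the condition $w_{m+i}(T,T-t)=0$.

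Conversely, given $v$, set
$$w_j(t,\theta)=v_j(t+\theta)-\int_0^\theta g_j(\theta')v(t+\theta-\theta')\,d\theta'.$$
This function solves the $j$-th equation, has the trace $v_j$ at $\theta=0$ and vanishes at $t=T$. By \eqref{eq a}, its initial value is $w_j^0$. We take $w_j(\cdot,T_j)$ as the control and solve the equations for $w_+$ forward in time. Then $w_+(T)=0$ by \eqref{eq b}.
\end{proof}

\section{A converse to the backstepping transformation}\label{sect converse}

\begin{proposition}\label{converse}
There are $\delta,C>0$, depending only on $\Lambda$ and $Q$, with the following property. If $\norm g_{L^\infty}\leq\delta$, then \eqref{normal} is equivalent to a system $(\Lambda,M,Q,-)$ with $\norm M_{L^\infty}\leq C\norm g_{L^\infty}$.
\end{proposition}

\begin{proof}
By item \ref{k3} of Theorem \ref{known}, applied with $L^{-1}$ and $U^{-1}$, it suffices to treat a system $(\Lambda,-,Q,G)$ with $G=(G_{ij})$ small. We solve \eqref{kernel}--\eqref{G from K} for both $K$ and $M$, among matrices whose last $p$ columns vanish. The condition \eqref{G from K} then reads $\lambda_j(0)k_{ij}(x,0)=-G_{ij}(x)$.

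\begin{enumerate}[1)]
\item Extend the speeds by constants outside $[0,1]$, and let $\chi_i(t,x)$ be the flow of $\lambda_i$. Given $F=(f_{ij})\in L^\infty(\cT)^{n\times n}$, extend $F$ and $G$ by zero. For $i\leq n$ and $j\leq m$, define
\begin{align*}
\lambda_j(\xi)k_{ij}(x,\xi)&=-G_{ij}\big(\chi_i(\phi_j(\xi),x)\big)+\int_0^{\phi_j(\xi)}\lambda_j(\chi_j(t,\xi))\,f_{ij}\big(\chi_i(t,x),\chi_j(t,\xi)\big)\,dt,\\
m_{ij}(x)&=(\lambda_i(x)-\lambda_j(x))\,k_{ij}(x,x)\quad(i\neq j),\qquad m_{jj}=0.
\end{align*}
For $i\neq j$, the first formula makes sense at $\xi=x$ for almost every $x$. Indeed, the Jacobians of
$$x\mapsto\chi_i(\phi_j(x),x),\qquad(t,x)\mapsto(\chi_i(t,x),\chi_j(t,x))$$
are nonzero multiples of $1/\lambda_i(x)-1/\lambda_j(x)$, so null sets have null preimages. Thus $K$ and $M$ are bounded linear functions of $(G,F)$, for the $L^\infty$ norms.

\item Since $\chi_j(\phi_j(\xi),\xi)=0$, the first formula is the integrated form, along the characteristics, of
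$$\lambda_i(x)\partial_xk_{ij}+\partial_\xi(\lambda_j(\xi)k_{ij})+f_{ij}=0,\qquad\lambda_j(0)k_{ij}(x,0)=-G_{ij}(x).$$
The second formula is the condition at $\xi=x$ in \eqref{kernel}. It remains to ensure that $F(x,\xi)=K(x,\xi)M(\xi)$ in $\cT$. On the ball $\norm F\leq\norm G$, the map $F\mapsto KM$ is bounded by $C\norm G^2$ and has a Lipschitz constant at most $C\norm G$. For small $G$ it is a contraction of this ball, and its fixed point gives the required $M$.\qedhere
\end{enumerate}
\end{proof}

\section{Lower bounds for the minimal null control time}\label{sect lower}

\subsection{Data with at most half a derivative}

The argument of \cite[Theorem 5.1]{HO22} only requires the existence of unbounded data. We reproduce it in our notation.

\begin{proposition}\label{rough}
Let $0<T<\Tlow$. For every $g$, some $w^0\in X^{1/2}$ is not null controllable in time $T$ for \eqref{normal}. If $g=0$, it can be taken in $X^\infty$.
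\end{proposition}

\begin{proof}
Let $w^0$ be null controllable in time $T$. The integrals in \eqref{eq a}--\eqref{eq b} are bounded functions of $t$. If $T<T_{m+1}$, then \eqref{eq b} shows that $w^0_{m+1}$ is bounded on $(0,T_{m+1}-T)$. Otherwise $T<\tau_j$ for some $j$. The function $v_j$ vanishes outside $(0,T)$, and so it is bounded on $(T-\sigma_j,\infty)$, by \eqref{eq b} if $\sigma_j>0$. By \eqref{eq a}, $w^0_j$ is bounded on the nonempty interval $(\max\{0,T-\sigma_j\},T_j)$.

In both cases, one component of $w^0$ is bounded on a fixed interval, and it vanishes there if $g=0$. Since every open interval contains the support of an unbounded $H^{1/2}$ function, the first claim follows. The second follows from \eqref{test}.
\end{proof}

\subsection{An obstruction from the rank}

\begin{proposition}\label{rank obs}
Let $p>m$ and $0<T<T_{2m+1}$. For every $g$, the data that are null controllable in time $T$ for \eqref{normal} are not dense in $\cH$.
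\end{proposition}

\begin{proof}
Set $d=T_{2m+1}-T$. Let $P$ be the $(m+1)\times m$ matrix of measures with entries $q^0_{ij}\delta_0+g_{m+i,j}$, where $g$ is extended by zero. Let $w^0$ be null controllable in time $T$, with trace $v$, and put $V=v(T-\cdot)$. By \eqref{eq b}, for $i\leq m+1$, the function $(P*V)_i(T+\cdot)$ vanishes on $(-\infty,0)$ and equals $-w^0_{m+i}$ on $(0,d)$.

Take $m+1$ such data $w^{0,1},\ldots,w^{0,m+1}$, with functions $V^1,\ldots,V^{m+1}$. The square matrix with columns $P*V^l$ has zero determinant for the convolution product, because its Fourier transform has rank at most $m$. The same holds after translating all entries by $T$. For functions supported in $[0,\infty)$, a convolution product on $(0,d)$ depends only on the factors on $(0,d)$. The convolution determinant therefore satisfies
$$\det{}_{\!*}\big(w^{0,l}_{m+i}\big)_{1\leq i,l\leq m+1}=0\quad\text{on }(0,d).$$
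This identity is preserved under $L^2$ limits. It fails for the constant identity matrix, whose convolution determinant is $\theta^m/m!$.
\end{proof}

\subsection{An obstruction from counting}

The times $T_{m+z_l}$ decrease with $l$. Hence $T\geq T_*$ if and only if $T\geq T_{2m+1}$ and
\begin{equation}\label{balance}
mT\geq\sum_{j=1}^m\tau_j+\sum_{l=1}^{p-\rho}\max\{T_{m+z_l}-T,0\}.
\end{equation}
The left-hand side is the total length of the intervals that carry the unknowns $v_j$. The right-hand side is a total length of equations in \eqref{eq a}--\eqref{eq b}. The next lemma exploits this comparison. It is a density argument in the tradition of Landau \cite{Lan67}, and it requires no regularity of the kernels. Its proof is in Appendix \ref{app count}.

\begin{lemma}\label{count}
Let $J_1,\ldots,J_N$ be bounded open intervals with $\sum_q|J_q|>mT$, and let $\mu_{jq}$ $(j\leq m,\ q\leq N)$ be finite real measures on $\R$. For all large integers $\nu$, there is a real-valued $\psi^\nu\in\prod_qC_c^\infty(J_q)$, supported in compact subsets of the $J_q$ that do not depend on $\nu$, such that $\norm{\psi^\nu}_{L^2}=1$, $\psi^\nu\rightharpoonup0$ in $L^2$ and, for all $j\leq m$ and all integers $k\geq0$,
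$$\norm{\psi^\nu}_{H^k}=O(\nu^k),\qquad\Big\|\sum_q\mu_{jq}*\psi^\nu_q\Big\|_{L^2(0,T)}=O(\nu^{-k}).$$
\end{lemma}

\begin{proposition}\label{count obs}
Let $T>0$ be such that \eqref{balance} fails. Then, for every $M$, each of the spaces $C_c^\infty(0,1)^n$ and $X^\infty$ contains a datum which is not null controllable in time $T$ for \eqref{syst}.
\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item Write \eqref{eq a}--\eqref{eq b} as $\Phi v=Dw^0$, where
$$\Phi:L^2(0,T)^m\to\prod_{i=1}^nL^2(I_i),\qquad D:\cH\to\prod_{i=1}^nL^2(I_i).$$
Each entry of $\Phi$, and hence of $\Phi^*$, is the restriction of a convolution with a finite measure. If $\Phi_0$ is the operator obtained for $g=0$, then $\Phi-\Phi_0$ is compact.

We apply Lemma \ref{count} to $\Phi^*$, with the connected components of the sets
$$I_j\quad(j\leq m),\qquad I_{m+r_k}\setminus\{0\}\quad(k\leq\rho),\qquad I_{m+z_l}\cap(-\infty,0)\quad(l\leq p-\rho).$$
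Their total length is the right-hand side of \eqref{balance}. We extend the resulting functions $\psi^\nu$ by zero and set
$$\eps_\nu=\norm{\Phi^*\psi^\nu}+e^{-\nu},\qquad h^\nu=D^*\psi^\nu.$$
Then $\eps_\nu=O(\nu^{-k})$ for every $k$. For each $w^0$ that is null controllable in time $T$, we have
\begin{equation}\label{small pairing}
\langle w^0,h^\nu\rangle=\langle v,\Phi^*\psi^\nu\rangle=O(\eps_\nu).
\end{equation}

\item Explicitly, $h_j^\nu=\psi_j^\nu$ and $h^\nu_{m+i}(\theta)=-\psi^\nu_{m+i}(-\theta)$ for $\theta>0$. Thus $h^\nu$ is smooth, is supported in fixed compact subsets of the intervals $(0,T_i)$, tends weakly to zero, and satisfies $\norm{h^\nu}_{H^k}=O(\nu^k)$.

We claim that $\liminf\norm{h^\nu}>0$. Suppose that $h^\nu\to0$ along a subsequence. Then all parts of $\psi^\nu$ tend to zero, except possibly the restrictions of the $\psi^\nu_{m+r_k}$ to $(0,T)$. Since $\Phi^*\psi^\nu\to0$ and $\psi^\nu\rightharpoonup0$, compactness gives $\Phi_0^*\psi^\nu\to0$. The component of index $c_k$ of $\Phi_0^*\psi^\nu$ is the restriction of $\psi^\nu_{c_k}+\psi^\nu_{m+r_k}$ to $(0,T)$. So the remaining parts tend to zero as well, which contradicts $\norm{\psi^\nu}=1$.

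\item Let $f^\nu=\cL_0^*h^\nu$. By \eqref{L0},
$$f_k^\nu=e_k\phi_k'\sum_i\kappa_{ik}\,h_i^\nu\circ\phi_k,$$
where $h^\nu_i$ is extended by zero. Hence $f^\nu$ is supported in a fixed compact subset of $(0,1)$ and $\norm{f^\nu}_{H^1}=O(\nu)$. Since $\cL_0$ is an isomorphism, $\norm{f^\nu}$ is bounded above and away from zero for large $\nu$. Let $y^\nu$ be a mollification of $f^\nu$ at the scale $\nu^{-2}$. Then $\norm{y^\nu-f^\nu}=O(\nu^{-1})$ and $\norm{y^\nu}_{H^k}=O(\nu^{2k})$. As $(\cL-\cL_0)^*h^\nu\to0$ by compactness, we obtain
\begin{equation}\label{large pairing}
\langle\cL y^\nu,h^\nu\rangle=\norm{f^\nu}^2+o(1)\geq c>0\quad\text{for large }\nu.
\end{equation}

\item Suppose that all data in $C_c^\infty(0,1)^n$ are null controllable in time $T$. Fix a compact interval of $(0,1)$ that contains the supports of the $y^\nu$ for large $\nu$, and consider the Fr\'echet space of smooth functions supported in it. By \eqref{small pairing}, the continuous linear forms $y\mapsto\eps_\nu^{-1}\langle\cL y,h^\nu\rangle$ are pointwise bounded on this space. The Banach--Steinhaus theorem gives $C$ and $k$ such that
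$$|\langle\cL y,h^\nu\rangle|\leq C\eps_\nu\norm y_{H^k}$$
for all such $y$ and all $\nu$. For $y=y^\nu$ the right-hand side tends to zero, which contradicts \eqref{large pairing}.

For $X^\infty$, we use \eqref{test} and apply the same argument to the forms $w\mapsto\eps_\nu^{-1}\langle w,h^\nu\rangle$, tested on $w=h^\nu$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the first part of Theorem \ref{main}}

Let $T<T_*$. If \eqref{balance} fails, we apply Proposition \ref{count obs}. Otherwise $T<T_{2m+1}$, and we apply Proposition \ref{rank obs}, since both $\cL(C_c^\infty(0,1)^n)$ and $X^\infty$ are dense in $\cH$.\qed

\section{Smallest value of the minimal null control time}\label{sect constr}

\subsection{Construction for systems in normal form}

We need a bounded kernel whose convolution operator gains barely more than half a derivative. The following lemma is proved in Appendix \ref{app kernel}.

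\begin{lemma}\label{gamma}
There is a real function $\gamma\in L^1(\R)\cap L^\infty(\R)$ with the following properties.
\begin{enumerate}[(i)]
\item\label{g1} For every $s>1/2$, each $f\in H^s(\R)$ can be written $f=\gamma*W$ with $W\in L^2(\R)$.
\item\label{g2} Let $I\Subset J$ be bounded open intervals. For every $W\in L^2(\R)$, there is $V\in L^2(\R)$, vanishing outside $J$, such that $\gamma*V=\gamma*W$ on $I$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{constr}
Let $T_0\geq T_*$. There are coefficients $g$, arbitrarily small in $L^\infty$, such that the following holds for \eqref{normal}. Every $w^0\in X^s$ with $s>3/2$ is null controllable in every time $T>T_0$. If $T_0\geq T_{m+z_1}$, this holds for all $s>1/2$.
\end{theorem}

\begin{proof}
\begin{enumerate}[1)]
\item \emph{Attaching the slow rows to columns.} Call a zero row $i$ of $Q^0$ \emph{slow} if $T_{m+i}>T_0$. There is no slow row if $T_0\geq T_{m+z_1}$.

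Since $T_0\geq T_{2m+1}$, at most $m$ rows satisfy $T_{m+i}>T_0$. The nonzero rows among them correspond to the columns with $\sigma_j>T_0$. So there is an injection $i\mapsto j(i)$ from the slow rows to the columns with $\sigma_j\leq T_0$. Set
$$a_i=T_0-\sigma_{j(i)}\geq0,\qquad
\sigma_j'=\begin{dcases}\sigma_j+T_{m+i}-T_0=T_{m+i}-a_i&\text{if }j=j(i),\\ \sigma_j&\text{otherwise}.\end{dcases}$$
The inequality \eqref{balance} at $T_0$ becomes
\begin{equation}\label{balance2}
\sum_{j=1}^m(T_j+\sigma_j')\leq mT_0.
\end{equation}

\item \emph{Sharing the time.} Call a column $j$ \emph{short} if $T_j+\sigma_j'\leq T_0$, and \emph{long} otherwise. For $T\geq T_0$, consider the possibly empty intervals
$$F_k(T)=(T_k,\,T-\sigma_k')\quad(k\text{ short}),\qquad E_j(T)=(T-\sigma_j',\,T_j)\quad(j\text{ long}).$$
The trace $v_k$ will be free on $F_k(T)$, while $v_j$ will be prescribed twice on $E_j(T)$. By \eqref{balance2},
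$$\sum_{j\text{ long}}|E_j(T_0)|\leq B:=\sum_{k\text{ short}}|F_k(T_0)|.$$
We lay these intervals end to end, as in McNaughton's scheduling rule \cite{McN59}. That is, we choose $d_1,\ldots,d_m\in\R$ such that the intervals $F_k(T_0)+d_k$ partition $(0,B)$ up to finitely many points, and the intervals $E_j(T_0)+d_j$ are disjoint subsets of $(0,B)$.

\item \emph{Definition of $g$.} Let $\eps\in(0,1)$. Let $N(t)$ be the $m\times m$ matrix with entries
$$N_{jk}(t)=\begin{dcases}\eps\gamma(t+d_j-d_k)&\text{if $j$ is long and $k$ is short},\\0&\text{otherwise},\end{dcases}$$
and denote its $j$-th row by $N_j$. With $\mathbf e_j$ the $j$-th unit row vector, set
\begin{align*}
g_j(\theta)&=N_j(\theta),&&1\leq j\leq m,\\
g_{m+r_k}(\theta)&=N_{c_k}(-\theta),&&1\leq k\leq\rho,\\
g_{m+i}(\theta)&=\eps\one_{\theta>a_i}\Big(\mathbf e_{j(i)}+\int_0^{\theta-a_i}N_{j(i)}(-\theta')\,d\theta'\Big),&&i\text{ slow},
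\end{align*}
and $g_{m+i}=0$ for the other zero rows. Then $\norm g_{L^\infty}=O(\eps)$, and $g$ depends neither on $s$ nor on $T$.

\item \emph{The equations for the trace.} Fix $T>T_0$ and $w^0$ as in the statement. Write $N^>=\one_{t>0}N$ and $N^<=\one_{t<0}N$. For $v$ vanishing outside $(0,T)$, put $\tilde v=v+N^<*v$. The left-hand side of \eqref{eq a} is $(v-N^>*v)_j$. By Fubini's theorem, that of \eqref{eq b} is
$$\tilde v_{c_k}(t)\quad\text{if }i=r_k,\qquad\eps\int_{t+a_i}^\infty\tilde v_{j(i)}(t')\,dt'\quad\text{if $i$ is slow}.$$
For the other zero rows, both sides of \eqref{eq b} vanish.

Define $\alpha_j(t)=\one_{t>0}\,w_j^0(t)$ for $t<T_j$ and, for $t>T-\sigma_j'$,
$$
\beta_j(t)=\begin{dcases}
-\one_{t<0}\,w^0_{m+r_k}(-t)&\text{if }j=c_k\text{ and }\sigma_j>T_0,\\
-\eps^{-1}\one_{t<a_i}\,(w^0_{m+i})'(a_i-t)&\text{if }j=j(i),\\
0&\text{otherwise}.
\end{dcases}
$$
Note that $\beta_j=0$ on $(T,\infty)$. It suffices to find $v\in L^2(\R)^m$, vanishing outside $(0,T)$, such that, for every $j\leq m$,
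\begin{equation}\label{two sides}
\begin{dcases}
v_j=\alpha_j+(N^>*v)_j&\text{on }(-\infty,T_j),\\
v_j=\beta_j-(N^<*v)_j&\text{on }(T-\sigma_j',\infty).
\end{dcases}
\end{equation}
Indeed, the first line gives \eqref{eq a}, and the second says that $\tilde v_j=\beta_j$ on $(T-\sigma'_j,\infty)$. For a nonzero row with $\sigma_{c_k}>T_0$, this gives \eqref{eq b} directly. For a nonzero row with $\sigma_{c_k}\leq T_0$, the equation \eqref{eq b} requires $\tilde v_{c_k}=0$ on $(T-\sigma_{c_k},T)$. The function $\beta_{c_k}$ does vanish there, because $a_i<T-\sigma_{c_k}$ when $c_k=j(i)$. Finally, for a slow row and $t\in I_{m+i}$, we have $t+a_i>T-\sigma'_{j(i)}$ and
$$\eps\int_{t+a_i}^\infty\beta_{j(i)}(t')\,dt'=-\one_{t<0}\big(w^0_{m+i}(-t)-w^0_{m+i}(0)\big).$$
This gives \eqref{eq b}, since $w^0_{m+i}(0)=0$ for a zero row.

\item \emph{Reduction to a scalar equation.} If $k$ is short, then $N_k=0$. So \eqref{two sides} prescribes $v_k$ outside $F_k(T)$ and leaves it free on $F_k(T)$. In particular, $v_k$ vanishes outside $(0,T)$. If there is no long column, the proof is complete.

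If $j$ is long, the right-hand sides in \eqref{two sides} involve only the short components of $v$. The first vanishes for $t<0$ and the second for $t>T$. They define a suitable $v_j$ provided that they agree on $E_j(T)$; if the two half-lines do not meet, we set $v_j=0$ between them. The condition of agreement is $(N*v)_j=\beta_j-\alpha_j$ on $E_j(T)$, that is,
\begin{equation}\label{scalar}
\eps(\gamma*V)(t+d_j)=\beta_j(t)-\alpha_j(t)\quad\text{for }t\in E_j(T),\qquad V=\sum_{k\text{ short}}v_k(\cdot-d_k).
\end{equation}

\item \emph{Regularity of the right-hand side.} Choose $s'\in(1/2,1)$ such that $w^0\in X^{s'}$, and such that $w^0\in X^{1+s'}$ if there is a slow row. We claim that $\beta_j-\alpha_j\in H^{s'}(E_j(T))$. We use that a continuous function which is $H^{s'}$ on two adjacent intervals is $H^{s'}$ on their union. There are three cases, as in the definition of $\beta_j$.
\begin{itemize}
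\item If $j=c_k$ and $\sigma_j>T_0$, the function equals $-w^0_{m+r_k}(-t)$ for $t<0$ and $-w^0_j(t)$ for $t>0$. It is continuous at $0$ because $w^0_+(0)=Q^0w^0_-(0)$.

\item If $j=j(i)$, then $\cA w^0\in X^{s'}$. So $-(w^0_{m+i})'+g_{m+i}w^0_-(0)$ belongs to $H^{s'}$ and vanishes at $0$. By the formula for $g_{m+i}$,
$$(w^0_{m+i})'(\theta)=\eps w_j^0(0)\one_{\theta>a_i}+h(\theta),\qquad h\in H^{s'},\quad h(0)=0.$$
The jumps of $\beta_j$ and $\alpha_j$ at $0$ therefore cancel, and
$$\beta_j(t)-\alpha_j(t)=-w^0_j(\max\{t,0\})-\eps^{-1}h(\max\{a_i-t,0\})$$
belongs to $H^{s'}$.

\item Otherwise $\sigma_j'\leq T_0$, so $E_j(T)\subset(0,T_j)$ and the function is $-w_j^0$.
\end{itemize}

\item \emph{Conclusion.} Let $J=(0,B+T-T_0)$. When $T_0$ is replaced by $T$, the right end of each $F_k$ and the left end of each $E_j$ move to the right by $T-T_0$. Hence the intervals $F_k(T)+d_k$ cover $J$ up to finitely many points. Also, the nonempty intervals $E_j(T)+d_j$ have disjoint closures, contained in some interval $I\Subset J$.

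By the previous step, there is $f\in H^{s'}(\R)$ with $\eps f(\cdot+d_j)=\beta_j-\alpha_j$ on $E_j(T)$ for every long $j$. By Lemma \ref{gamma}, $f=\gamma*W$ for some $W\in L^2(\R)$. Let $V^0$ be the function $V$ obtained when all the free values are zero. The same lemma gives $V^1\in L^2(\R)$, vanishing outside $J$, such that $\gamma*V^1=\gamma*(W-V^0)$ on $I$. By the covering property, the free values can be chosen so that $V=V^0+V^1$. Then \eqref{scalar} holds.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{no long}
If there is no long column, the proof ends at the beginning of Step 5 and only uses $w^0\in X^1$. By \eqref{balance2}, this is always the case when $m=1$.
\end{remark}

\subsection{Proof of the second part of Theorem \ref{main}}

For $s\leq1/2$, Proposition \ref{rough} and Lemma \ref{invariance} give $\Tinf^s(\Lambda,Q)\geq\Tlow$. The reverse inequality follows from \eqref{HO}.

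For every $s$, item \ref{m1} gives $\Tinf^s(\Lambda,Q)\geq T_*$. Now let $T_0\geq T_*$. By Theorem \ref{constr}, Proposition \ref{converse} and Lemma \ref{invariance}, there is an arbitrarily small $M$ such that $\Tinf^s(\Lambda,M,Q)\leq T_0$ for all $s>3/2$, and for all $s>1/2$ if $T_0\geq T_{m+z_1}$. The choice $T_0=T_*$ proves the two equalities with $T_*$ and shows that they are attained. By \eqref{Tstar bounds}, we may also take $T_0=\max\{\tav,T_{m+z_1}\}$. This gives
\begin{equation}\label{general upper}
\Tinf^s(\Lambda,Q)\leq\max\{\tav,\ T_{m+z_1}\},\qquad s>1/2,
\end{equation}
which contains the last assertion.\qed

\subsection{The case of a single control}

\begin{proof}[Proof of Proposition \ref{one control}]
Since \eqref{H} fails, the first row of $Q$ is zero. Thus $z_1=1$ and $\tau_1<T_2$, whence $T_*<T_2=\Tlow$. For $s\geq1$, the result follows as in the previous proof, using Remark \ref{no long}.

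For $s<1$, the upper bound $T_2$ follows from \eqref{HO}. For the lower bound, let $T<T_2$ and let $g$ be arbitrary. Take $w_2^0(\theta)=\sqrt\theta$, with all other components zero. This datum belongs to $X^s$ for every $s<1$. Suppose that it is null controllable in time $T$, put $V=v(T-\cdot)$, and extend $g_2$ by zero. By \eqref{eq b}, $g_2*V$ vanishes on $(-\infty,T)$, and
$$(g_2*V)(T+\theta)=-\sqrt\theta,\qquad0<\theta<T_2-T.$$
As in \cite{HO21b}, we use Titchmarsh's theorem \cite{Tit26}: for nonzero integrable functions with compact support, the left ends of the supports add under convolution. If $b=\inf\supp V$, it gives $\inf\supp g_2=T-b$. Since $V\in L^2$,
$$\sqrt\theta\leq\norm{g_2}_{L^\infty}\int_b^{b+\theta}|V(t)|\,dt=o(\sqrt\theta)\quad\text{as }\theta\to0,$$
a contradiction.
\end{proof}

\section{Largest value of the minimal null control time}\label{sect sup}

It remains to check that the extremal examples of \cite[Section 8]{HO22} also work for regular data.

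\begin{proof}[Proof of the third part of Theorem \ref{main}]
We have $\Tsup^s(\Lambda,Q)\leq\Tup$ by \eqref{HO}, and $\Tinf^\infty(\Lambda,0,Q)\geq\Tlow$ by Proposition \ref{rough}. This settles the case $\rho=p$.

If $\rho<p$, let the only nonzero entry of $g$ be a small constant in position $(m+z_1,m)$. By Proposition \ref{converse}, this normal form comes from some $M$. Let $w^0$ be null controllable in time $T$, with $w^0_m\in C_c^\infty(0,T_m)$ and all other components zero. The equation \eqref{eq b} for $i=z_1$ gives $v_m=0$ on $(T-T_{m+z_1},\infty)$, while \eqref{eq a} gives $v_m=w_m^0$ on $(0,T_m)$. This is possible for all $w_m^0$ only if $T\geq T_{m+z_1}+T_m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If all the $\tau_j$ equal $\Tup$, then $\Tinf^s(\Lambda,Q)\geq\tav=\Tup=\Tsup^s(\Lambda,Q)$. Conversely, if the time does not depend on $M$, then $\Tup\leq\max\{\tav,T_{m+z_1}\}$ by \eqref{general upper}. Since $T_{m+z_1}<\Tup$, we get $\tav\geq\Tup$. As $\tau_j\leq\Tup$ for every $j$, all the $\tau_j$ equal $\Tup$.
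\end{proof}

\appendix

\section{Proof of the counting lemma}\label{app count}

We prove Lemma \ref{count}. The Fourier transform is $\hat f(\xi)=\int f(t)e^{-2\pi\ii t\xi}\,dt$. It suffices to find complex-valued functions, since we can then keep the larger of their real and imaginary parts and normalize it.

\begin{enumerate}[1)]
\item Choose $\delta\in(0,1)$ and $0<\ell_q<|J_q|$ such that
\begin{equation}\label{room}
\sum_q\ell_q>m(1+2\delta)(T+\delta).
\end{equation}
Let $\eta_q\in C_c^\infty(J_q)$ equal $1$ on an interval of length $\ell_q$. We look for $\psi$ in the form
$$\psi_q(t)=\eta_q(t)\sum_{\zeta\in\ell_q^{-1}\Z\cap[\nu,2\nu]}a_{q\zeta}\,e^{2\pi\ii\zeta t}.$$
By Parseval's identity, $\sum|a_{q\zeta}|^2$ is comparable to $\norm\psi^2_{L^2}$, uniformly in $\nu$. These functions therefore form a space of dimension $\nu\sum_q\ell_q+O(1)$. By the Leibniz rule, they satisfy $\norm\psi_{H^k}\leq C_k\nu^k\norm\psi_{L^2}$. Any normalized sequence of them tends weakly to zero as $\nu\to\infty$, because $\widehat{\eta_qf}$ decays rapidly for smooth $f$.

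\item Let $\eta$ be smooth, equal to $1$ on $[0,T]$, and compactly supported in an open interval of length $T+\delta$. Set $f_j=\eta\sum_q\mu_{jq}*\psi_q$ and impose
$$\hat f_j(\xi)=0\quad\text{for }j\leq m\text{ and }\xi\in(T+\delta)^{-1}\Z\cap[(1-\delta)\nu,(2+\delta)\nu].$$
These are $m(1+2\delta)(T+\delta)\nu+O(1)$ linear conditions. By \eqref{room}, for large $\nu$ they have a solution $\psi^\nu$ of norm $1$.

\item The Fourier transform of $\eta\,\big(\mu_{jq}*(\eta_qe^{2\pi\ii\zeta\cdot})\big)$ is $\hat\eta*\big(\hat\mu_{jq}\,\hat\eta_q(\cdot-\zeta)\big)$. Since $\hat\mu_{jq}$ is bounded, its modulus at $\xi$ is at most $C_k(1+|\xi-\zeta|)^{-k}$, for every $k$. There are $O(\nu)$ coefficients $a_{q\zeta}$, all bounded, so
$$|\hat f_j(\xi)|\leq C_k\,\nu\,\big(1+\dist(\xi,[\nu,2\nu])\big)^{-k}.$$
At the points of $(T+\delta)^{-1}\Z$ where $\hat f_j$ does not vanish, this distance is at least $\delta\nu$. Parseval's identity on an interval of length $T+\delta$ now gives $\norm{f_j}_{L^2}=O(\nu^{-k})$ for every $k$.\qed
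\end{enumerate}

\section{Construction of the kernel}\label{app kernel}

We prove Lemma \ref{gamma}. The kernel is modelled on the oscillating series of Hardy and Littlewood \cite[Chapter V]{Zyg02}. Let
$$\hat\gamma(\xi)=b(\xi)e^{-2\pi\ii\omega(\xi)},\qquad b(\xi)=\frac{1}{(1+\xi^2)^{1/4}\log^3(e+\xi^2)},\qquad\omega(\xi)=\frac{\xi}{\log(e+\xi^2)}.$$
Since $b\in L^2(\R)$ is even and $\omega$ is odd, $\gamma$ is a real function in $L^2(\R)$. Item \ref{g1} follows from the bound $1/b(\xi)\leq C_s(1+\xi^2)^{s/2}$ for $s>1/2$.

\begin{enumerate}[1)]
\item \emph{The kernel is bounded.} We use van der Corput's lemma \cite[Chapter VIII, \S1.2]{Ste93}: if $\varphi$ is real and smooth with $|\varphi''|\geq\mu>0$ on an interval, and $b$ is smooth and monotone there, then $|\int be^{\ii\varphi}|\leq C\mu^{-1/2}\sup|b|$. As $\xi\to+\infty$, we have $\omega''(\xi)\sim-2/(\xi\log^2(e+\xi^2))$. So, on $[2^k,2^{k+1}]$ with $k$ large, $|\omega''|\geq c\,2^{-k}k^{-2}$ and $b\leq C\,2^{-k/2}k^{-3}$. It follows that
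$$\sup_{t\in\R}\Big|\int_{2^k}^{2^{k+1}}b(\xi)e^{2\pi\ii(t\xi-\omega(\xi))}\,d\xi\Big|\leq\frac C{k^2}.$$
Negative frequencies give the complex conjugates. Summing over $k$, we obtain $\gamma\in L^\infty(\R)$.

\item \emph{The kernel is smooth away from $0$.} Fix $\delta>0$. Since $\omega'(\xi)\to0$ as $|\xi|\to\infty$, there is $R\geq1$ such that $|t-\omega'(\xi)|\geq|t|/2$ for $|t|\geq\delta$ and $|\xi|\geq R$. In this region,
$$\big|\partial_\xi^k(t-\omega'(\xi))^{-1}\big|\leq C_k|t|^{-1}|\xi|^{-k},\qquad|b^{(k)}(\xi)|\leq C_k|\xi|^{-k}.$$
Split $\hat\gamma$ smoothly into a compactly supported part and a part supported in $|\xi|\geq R$. The first contributes a Schwartz function. In the second, each integration by parts in $\xi$ gains a factor $|t\xi|^{-1}$. Hence $\gamma$ is smooth on $\R\setminus\{0\}$, and it decays rapidly at infinity together with all its derivatives. In particular, $\gamma\in L^1(\R)$.

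\item \emph{An estimate by compactness-uniqueness.} The use of small translations below is the usual device of this method, see \cite{DO18} and \cite[Appendix B]{HO22}. Let $\check\gamma(t)=\gamma(-t)$, and let $Y(I)$ be the closure in $L^2(\R)$ of $\{\check\gamma*\psi\mid\psi\in C_c^\infty(I)\}$. We claim that
\begin{equation}\label{obs}
\norm h_{L^2(\R)}\leq C\norm h_{L^2(J)},\qquad h\in Y(I).
\end{equation}
Let $\eta\in C_c^\infty(J)$ equal $1$ on $I$. For $\psi\in C_c^\infty(I)$, we have
$$\norm\psi_{H^{-1}(\R)}\leq C\norm{\check\gamma*\psi}_{L^2(\R)},\qquad(\check\gamma*\psi)(t)=\langle\psi,\eta\,\gamma(\cdot-t)\rangle.$$
By Step 2, the map $t\mapsto\eta\,\gamma(\cdot-t)$ belongs to $L^2(\R\setminus J;H^1(\R))$. The restriction $Y(I)\to L^2(\R\setminus J)$ is therefore Hilbert--Schmidt, and thus compact. Consequently,
$$Z(I,J)=\{h\in Y(I)\mid h=0\text{ on }J\}$$
has finite dimension, for every pair $I\Subset J$.

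Choose $I\Subset I'\Subset J'\Subset J$. All small translates of an element of $Z(I,J)$ belong to $Z(I',J')$. Distinct translates of a nonzero function in $L^2(\R)$ are linearly independent, as one sees by taking Fourier transforms. Hence $Z(I,J)=\{0\}$.

If \eqref{obs} failed, some sequence of norm $1$ in $Y(I)$ would tend to zero in $L^2(J)$. By compactness, a subsequence would converge in $L^2(\R)$ to an element of $Z(I,J)$ of norm $1$, which is impossible.

\item \emph{Proof of item \ref{g2}.} By \eqref{obs}, the linear form $h|_J\mapsto\langle W,h\rangle$, $h\in Y(I)$, is well defined and bounded on a subspace of $L^2(J)$. It is represented by some $V\in L^2(J)$, which we extend by zero. Then $\langle V-W,\check\gamma*\psi\rangle=0$ for all $\psi\in C_c^\infty(I)$, which means that $\gamma*V=\gamma*W$ on $I$.\qed
\end{enumerate}

\end{document}
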